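\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{The worst-case capacity region of superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

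\begin{document}
\maketitle

\begin{abstract}
A dictionary $W\in\bR^{d\times n}$ stores $n$ binary features in $d$ neurons, and the features are read out by $\ReLU(W^\top Wx+b)$. Suppose feature $i$ must be read correctly on every input with at most $k_i$ active features. We prove that the least possible number of neurons is
\[
\sum_{i=1}^n\Big(1-\frac{\kappa}{k_i}\Big)_++o(n),
\qquad\text{where}\qquad
\sum_{i=1}^n\frac1{k_i}\Big(1-\frac{\kappa}{k_i}\Big)_+=4\kappa,
\]
uniformly over all $k_1,\ldots,k_n$. The same law governs features of unequal frequency. When the $k_i$ are equal, we prove a nonasymptotic bound: equiangular tight frames are optimal up to one neuron, and a dictionary that nearly meets the bound is close to such a frame after whitening. This bound holds for any affine readout, whereas for unequal $k_i$, untying the readout from the dictionary can save a constant fraction of the neurons. Our constructions come from a general flattening theorem, which turns any random dictionary into a larger deterministic one whose largest inner products match the rescaled root mean square inner products of the original.
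\end{abstract}

\section{Introduction}

How much of a neuron does a concept cost? In a network that reserves a neuron for each concept, the answer is one. Networks appear to do better by assigning concepts to nonorthogonal directions and relying on the fact that few concepts are present at once. This is known as \emph{superposition}. In the experiments of~\cite{Elhage}, a concept receives a fraction of a dimension, and the fraction depends on how important and how frequent the concept is. In this paper, we compute the optimal allocation in a model where recovery has to be guaranteed.

\subsection{Superposition in the worst case}

Ivanitskiy, Jasper, King and Mixon~\cite{IJKM} proposed to study superposition through support recovery. The active features form a vector $x\in\{0,1\}^n$, the network stores $Wx$ for a dictionary $W\in\bR^{d\times n}$ with columns $w_1,\ldots,w_n$, and one asks that $\ReLU(W^\top Wx+b)$ and $x$ have equal supports. They write $k(W)$ for the largest $k$ such that a single bias $b$ achieves this whenever $\|x\|_0\leq k$.

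Their sharpest result concerns \emph{equiangular tight frames} (ETFs). A $(d,n)$-ETF consists of $n$ unit vectors in $\bR^d$ whose pairwise inner products all have modulus
\[
\mu_{d,n}:=\sqrt{\frac{n-d}{d(n-1)}},
\]
which is the least possible maximum modulus~\cite{Welch}. They prove that every such frame with $n>d+1$ satisfies
\begin{equation}\label{eq:etf}
k(W)=\Big\lfloor\tfrac12\big\lceil 1/\mu_{d,n}\big\rceil\Big\rfloor .
\end{equation}

This raises two questions. First, can another dictionary do better? Minimal coherence does not settle the matter, since the model tolerates unequal norms, some large inner products, and an imbalance between positive and negative ones. Second, what replaces ETFs when the features are not interchangeable? A network may need some features to be reliable in crowded inputs, and others only in simple ones.

\subsection{A water-filling law}

Give feature $i$ a \emph{demand} $k_i$, meaning that it has to be read correctly whenever at most $k_i$ features are active. We show that the demands determine a single level $\kappa$, and that up to an error of $o(n)$, the least number of neurons is obtained by charging
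\[
D_i=\Big(1-\frac{\kappa}{k_i}\Big)_+
\]
to feature $i$, where $t_+:=\max\{t,0\}$. Features whose demand is far above the level cost almost a whole neuron. Features whose demand is at or below the level cost nothing.

For example, $4k^2$ features of demand $k$ have level $k/2$, so they need about $2k^2$ neurons. Now add a hundred times as many features of demand $k/2$. Storing these separately would take nearly $k^2$ more neurons. Storing everything together takes only $o(k^2)$ more, even though the original features must now withstand interference from the new ones.

\subsection{Outline}

Section~\ref{sec:model} defines the model and discusses earlier work. Section~\ref{sec:equal} answers the first question: by Theorem~\ref{thm:etf}, ETFs are optimal up to one neuron. Section~\ref{sec:general} states our main results, which answer the second. They are a lower bound for all dictionaries (Theorem~\ref{thm:lower}), a matching construction (Theorem~\ref{thm:upper}), and the flattening theorem behind the construction (Theorem~\ref{thm:flat}). The proofs occupy Sections~\ref{sec:lower}--\ref{sec:upper}.

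The lower bound holds for every $n$. The construction has an error term $o(n)$, for which we give no rate. Thus we determine the leading constant when the redundancy $n/d$ is bounded, however large the bound. When $n$ is only polynomial in $d$, we determine the number of neurons up to a constant factor (Remark~\ref{rem:large}).

\section{Models of Superposition}\label{sec:model}

\subsection{Our approach: One demand per feature}

The toy model of~\cite{Elhage} distinguishes features by importance and by frequency. The following definition gives each a worst-case counterpart.

\begin{definition}\label{def:model}
Fix real \emph{demands} $k_1,\ldots,k_n\geq1$ and \emph{loads} $c_1,\ldots,c_n>0$. We say $W\in\bR^{d\times n}$ \emph{meets the demands} if there is $b\in\bR^n$ such that for every $i\in[n]$ and every $x\in\{0,1\}^n$ with $\sum_jc_jx_j\leq c_ik_i$,
\[
\ReLU(W^\top Wx+b)_i>0\quad\Longleftrightarrow\quad x_i=1.
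\]
Let $d^*$ denote the least $d$ for which such a $W$ exists.
\end{definition}

With equal loads, the constraint on $x$ reads $\|x\|_0\leq k_i$, and $k_i$ measures the importance of feature $i$. If also every $k_i$ equals the integer $k$, then $W$ meets the demands exactly when $k(W)\geq k$.

Loads model frequency. Suppose the $x_j$ are independent Bernoulli variables with parameters $p_j<1/2$, and put $c_j:=\log((1-p_j)/p_j)$. Then $\bP\{x\}=\bP\{0\}\exp(-\sum_jc_jx_j)$. For $\Lambda\geq\max_jc_j$, the demands $k_i:=\Lambda/c_i$ therefore ask for exact support recovery of every input with probability at least $e^{-\Lambda}\bP\{0\}$.

\subsection{Related work}

The closest work is~\cite{IJKM}. It characterizes $k(W)$ by an inequality for each row of $W^\top W$, and it evaluates this criterion for ETFs and Gaussian matrices. Our Lemmas~\ref{lem:suff} and~\ref{lem:nec} are versions of that criterion.

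Garg, Kleinberg and Peng~\cite{GKP} optimize over dictionaries and linear readouts with a common sparsity $k$. They show that $O(k^2\log n)$ neurons suffice. Using Alon's rank bound~\cite{Alon}, they show that $\Omega(k^2\log(n/k)/\log k)$ are necessary when $n\gtrsim k^3$, and they extend this bound to threshold readouts. We work at lower redundancy and do not address their logarithmic gap. Borobia, Segu\'i-Mas and Tormo-Carb\'o~\cite{Borobia} decide whether a feature of a given dictionary is affinely recoverable by searching for collisions between convex hulls, and they relate failure to leverage scores. For random dictionaries, high-probability guarantees and sharp constants appear in~\cite{Vompa,Li}.

The view that features compete for fractions of a dimension comes from~\cite{Elhage,Scherlis}, where the objective is an average loss. We know of no earlier determination of the worst-case capacity for unequal features.

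Several of our tools are borrowed. The proof of Theorem~\ref{thm:etf} combines a collision argument like that of~\cite{Borobia} with a Cauchy--Schwarz estimate familiar from projection constants~\cite{KLL}; see~\cite{JN,BukhCox} for related uses of the kernel. The last step of our flattening construction is the Hadamard mixing used for Steiner ETFs~\cite{Steiner} and their generalizations~\cite{GDD}, and the design that precedes it comes from Wilson's cyclotomic method~\cite{Wilson}.

\section{Equal Demands}\label{sec:equal}

When all demands and loads are equal, there is an exact bound, and it holds even if the readout uses a second matrix $V$ in place of $W$.

\begin{theorem}\label{thm:etf}
Let $n>d+1$, let $k\geq1$ be an integer, and put $\mu:=\mu_{d+1,n}$. Suppose $V,W\in\bR^{d\times n}$ and $b\in\bR^n$ are such that $\ReLU(V^\top Wx+b)$ and $x$ have equal supports for all $x\in\{0,1\}^n$ with $\|x\|_0\leq k$. Let $P$ be the orthogonal projection onto a $(d+1)$-dimensional subspace containing the all-ones vector $\one$ and the rows of $W$, and put $G:=\frac{n}{d+1}P$. Then
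\begin{equation}\label{eq:rigid}
\frac{1}{n(n-1)\mu^2}\bigg(\sum_i(G_{ii}-1)^2+\sum_{i\neq j}\big(|G_{ij}|-\mu\big)^2\bigg)<2\big(1-(2k-1)\mu\big).
\end{equation}
In particular, every $W\in\bR^{d\times n}$ satisfies
\begin{equation}\label{eq:oneneuron}
k(W)\leq\Big\lfloor\tfrac12\big\lceil1/\mu_{d+1,n}\big\rceil\Big\rfloor.
\end{equation}
\end{theorem}

\begin{rem}
The right-hand side of~\eqref{eq:oneneuron} is the ETF value~\eqref{eq:etf} with one more neuron. The matrix $G$ is the Gram matrix of a tight frame, obtained by appending a constant row to $W$ and whitening. The left-hand side of~\eqref{eq:rigid} measures how far this frame is from being an ETF, so nearly attaining the bound forces near equiangularity.

The bound~\eqref{eq:oneneuron} is attained whenever some $(d+1,n)$-ETF $\Phi$ has $\one$ in its row space, and there are infinitely many of these~\cite{Centroidal}. Indeed, put $t:=1/(d+1)\leq\mu$. Then $\Phi^\top\Phi-t\one\one^\top$ is positive semidefinite of rank $d$, with diagonal entries $1-t$ and off-diagonal entries $\pm\mu-t$. For a dictionary with this Gram matrix, the bias $-k(\mu-t)\one$ works provided $k(\mu-t)+(k-1)(\mu+t)<1-t$, that is, $(2k-1)\mu<1$.
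\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:etf}]
We claim that every nonzero $z\in\ker P$ satisfies $\|z\|_1>2k\|z\|_\infty$. Suppose not, and scale $z$ so that $z_i=\|z\|_\infty=1$ for some $i$. Since $\ip{z}{\one}=0$, the positive and negative parts $z_+$ and $z_-$ both lie in the polytope
\[
\Big\{y\in[0,1]^n:\sum_jy_j\leq k\Big\},
\]
whose vertices are the binary vectors with at most $k$ ones. The point $z_+$ lies in the face $y_i=1$, so $(V^\top Wz_++b)_i>0$ by convexity. The point $z_-$ lies in the face $y_i=0$, so $(V^\top Wz_-+b)_i\leq0$. This contradicts $Wz=0$.

Apply the claim to the columns of $I-P$. For each $i$ we get $\sum_{j\neq i}|P_{ij}|\geq(2k-1)(1-P_{ii})$, with strict inequality when the column is nonzero. Summing gives
\[
\sum_{i\neq j}|G_{ij}|>\frac{n}{d+1}(2k-1)(n-d-1)=(2k-1)n(n-1)\mu^2.
\]
Also, $\|G-I\|_F^2=n^2/(d+1)-n=n(n-1)\mu^2$. Hence the expression in large parentheses in~\eqref{eq:rigid} equals $2n(n-1)\mu^2-2\mu\sum_{i\neq j}|G_{ij}|$, and~\eqref{eq:rigid} follows. Its left-hand side is nonnegative, so $2k-1<1/\mu$, which gives~\eqref{eq:oneneuron}.
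\end{proof}

\section{Arbitrary Demands}\label{sec:general}

We now return to the generality of Definition~\ref{def:model}.

\begin{definition}
The \emph{level} of the demands $k_1,\ldots,k_n$ is the unique $\kappa>0$ such that
\[
\sum_{i=1}^n\frac1{k_i}\Big(1-\frac\kappa{k_i}\Big)_+=4\kappa.
\]
The \emph{share} of feature $i$ is $D_i:=(1-\kappa/k_i)_+$, and the total share is $\cD:=\sum_iD_i$.
\end{definition}

The level is well defined because the left-hand side is continuous, nonincreasing, and positive at $\kappa=0$. Since $D_i(1-D_i)=\kappa D_i/k_i$ for every $i$, we have
\begin{equation}\label{eq:id}
\sum_i\frac{D_i}{k_i}=4\kappa,\qquad
\sum_iD_i(1-D_i)=4\kappa^2\leq\cD,\qquad
0<1-D_i\leq\frac{\kappa}{k_i}.
\end{equation}

We record one sufficient and one necessary condition for meeting the demands.

\begin{lemma}\label{lem:suff}
Suppose unit vectors $u_1,\ldots,u_n$ satisfy
\begin{equation}\label{eq:target}
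|\ip{u_i}{u_j}|\leq\frac1{2\sqrt{k_ik_j}}\qquad\forall\,i\neq j.
\end{equation}
Then the dictionary with columns $w_i:=c_i\sqrt{2k_i}\,u_i$ meets the demands.
\end{lemma}

\begin{proof}
We have $\|w_i\|^2=2k_ic_i^2$ and $|\ip{w_i}{w_j}|\leq c_ic_j$. Take $b_i:=-k_ic_i^2$, and suppose $\sum_jc_jx_j\leq c_ik_i$. If $x_i=0$, then $(W^\top Wx+b)_i\leq0$. If $x_i=1$, then
\[
(W^\top Wx+b)_i\geq2k_ic_i^2-(k_i-1)c_i^2-k_ic_i^2>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nec}
Suppose $c_j\leq Cc_i$ for all $i,j$, and $W$ meets the demands. Put $A_{ij}:=\ip{w_i}{w_j}/(c_ic_j)$. Then for each $i$ there is a closed interval $I_i\ni0$ of length $2r_i>0$ such that
\begin{equation}\label{eq:nec}
2(k_i-C-1)r_i+\sum_{j\neq i}\frac{c_j}{c_i}\dist(A_{ij},I_i)<A_{ii}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S,S'\subseteq[n]\setminus\{i\}$ each have total load at most $c_i(k_i-1)$. Comparing the inputs supported on $S$ and on $S'\cup\{i\}$ gives
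\begin{equation}\label{eq:compare}
\sum_{j\in S}\frac{c_j}{c_i}A_{ij}-\sum_{j\in S'}\frac{c_j}{c_i}A_{ij}<A_{ii}.
\end{equation}
List the indices $j\neq i$ with $A_{ij}>0$ in decreasing order of $A_{ij}$, and let $S$ be the longest initial segment that obeys the load bound. Let $\alpha$ be the first omitted value of $A_{ij}$, or $0$ if nothing is omitted. If $\alpha>0$, then $\sum_{j\in S}c_j/c_i\geq k_i-1-C$. In either case,
\[
\sum_{j\in S}\frac{c_j}{c_i}A_{ij}\geq(k_i-C-1)\alpha+\sum_{j\neq i}\frac{c_j}{c_i}(A_{ij}-\alpha)_+.
\]
Choose $S'$ and $\beta$ in the same way from the numbers $-A_{ij}$. Then~\eqref{eq:compare} gives~\eqref{eq:nec} for $I_i=[-\beta,\alpha]$. The inequality is strict, so we may enlarge $I_i$ slightly to ensure $r_i>0$.
\end{proof}

The necessary condition is much weaker than the sufficient one. The intervals can be off center, their lengths can differ by many orders of magnitude, and entries can fall outside them. Our main results show that none of this freedom helps to leading order.

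\begin{theorem}\label{thm:lower}
For every $C\geq1$ there is $C'>0$ such that for all $n$, all demands, and all loads with $\max_jc_j\leq C\min_jc_j$,
\[
d^*\geq\cD-C'\cD^{3/4}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ and all sufficiently large $n$, the following holds for all demands. There are unit vectors satisfying~\eqref{eq:target} in a space of dimension at most $\cD+\varepsilon n$. Consequently, $d^*\leq\cD+\varepsilon n$ for all loads.
\end{theorem}

Together, they give
\[
d^*=\cD+o(n),
\]
uniformly over all demands and all loads of bounded ratio. Theorem~\ref{thm:upper} rests on the following result, which lets us replace a bound on the largest inner product by a bound on a second moment.

\begin{theorem}[Flattening]\label{thm:flat}
Let $v_1,\ldots,v_N$ be random unit vectors in $\bR^m$ with any joint distribution, where $N\geq2$. Suppose $\sigma_{ij}=\sigma_{ji}>0$ satisfy $\bE\ip{v_i}{v_j}^2<\sigma_{ij}^2$ for all $i\neq j$. Then for every $\varepsilon>0$ and every sufficiently large $M$, a real inner product space of dimension at most $(1+\varepsilon)mM$ contains orthonormal systems $\mathcal U_1,\ldots,\mathcal U_N$ of $M$ vectors each, such that
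\[
|\ip{u}{u'}|\leq\frac{\sigma_{ij}}{\sqrt M}\qquad\forall\,u\in\mathcal U_i,\ u'\in\mathcal U_j,\ i\neq j.
\]
\end{theorem}

\begin{rem}[Two special cases]\label{rem:cases}
If every demand equals $k$, then
\[
\frac1\cD=\frac1n+\frac1{4k^2}.
\]
Hence $\max_Wk(W)=(\frac12+o(1))\sqrt{dn/(n-d)}$ as $n\to\infty$ with $d/n$ bounded away from $0$ and $1$. In the frequency model of Section~\ref{sec:model}, the shares are
\[
D_i=\Big(1-\frac\kappa\Lambda\log\frac{1-p_i}{p_i}\Big)_+,
\]
so a feature's share is a truncated affine function of its log-odds. The loads have bounded ratio whenever the $p_i$ lie between two fixed negative powers of $n$.
\end{rem}

\begin{rem}[Higher redundancy]\label{rem:large}
Fewer than $2\cD$ features have $D_i>1/2$, and we may give each of them its own neuron. By~\eqref{eq:id}, the rest have $k_i\leq2\kappa\leq\sqrt\cD$, so any unit vectors with coherence at most $1/(2\sqrt\cD)$ will serve for them. Random signs then give $d^*=O(\cD\log n)$ for all $n\geq2$. DeVore's construction~\cite{DeVore} of $q^{r+1}$ unit vectors in $\bR^{q^2}$ with coherence at most $r/q$, for prime $q>r$, gives $d^*=O(\cD)$ when $n$ is at most a fixed power of $\cD$.
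\end{rem}

\begin{rem}[Tied weights have a price]
Unlike Theorem~\ref{thm:etf}, Theorem~\ref{thm:lower} fails for untied readouts. Take equal loads, $n=8k^2$, and inputs $(x,y)$ with $x,y\in\{0,1\}^{n/2}$. Give the coordinates of $x$ demand $k$ and those of $y$ demand $n$. Then $\kappa=k/2+O(1)$, and so $d^*=(3/4+o(1))n$.

On the other hand, apply Theorem~\ref{thm:upper} to $n/2$ features of demand $k/2$. This gives a matrix $W$ with $(1/10+o(1))n$ rows such that $\|w_i\|^2=k$ and $|\ip{w_i}{w_j}|\leq1$. Put $\lambda:=1-1/(2k)$ and store $(Wx,\,y-\lambda x)$, using $(3/5+o(1))n$ neurons. For every input, $y_i-\lambda x_i$ is positive exactly when $y_i=1$. To read $x_i$, use the affine function
\[
(1+\lambda)\ip{w_i}{Wx}+\sum_{j\neq i}\ip{w_i}{w_j}(y_j-\lambda x_j)-k
=\Big(2k-\frac12\Big)x_i+\sum_{j\neq i}\ip{w_i}{w_j}(x_j+y_j)-k.
\]
If at most $k$ features are active, this is positive exactly when $x_i=1$. Thus untying saves at least a fifth of the neurons, asymptotically.
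\end{rem}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We would like to bound the rank of the Gram matrix using its trace and Frobenius norm, after weighting feature $i$ by $D_i$. Two modifications have to come first. We remove the large entries by subtracting a positive semidefinite matrix, and we center the intervals of Lemma~\ref{lem:nec} by subtracting a matrix of small nuclear norm.

Let $W\in\bR^{d\times n}$ meet the demands, and take $A$, $I_i$ and $r_i$ from Lemma~\ref{lem:nec}. We may assume $\cD\geq1$. Implicit constants depend only on $C$.

\medskip\noindent\textbf{Step 1: Discarding features.}
Put $\eta:=\cD^{-1/4}$ and
\[
J:=\{i:k_i\geq2(C+1)\text{ and }0<D_i/k_i\leq\eta\}.
\]
By~\eqref{eq:id}, the features with $k_i<2(C+1)$ have total share at most $8(C+1)\kappa$, and at most $4\kappa/\eta$ features have $D_i/k_i>\eta$. Since $2\kappa\leq\sqrt\cD$, the total share outside $J$ is $O(\cD^{3/4})$. We may therefore assume $J$ is nonempty, and~\eqref{eq:id} gives
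\begin{equation}\label{eq:J}
\sum_{i\in J}D_i(2-D_i)\geq\cD+4\kappa^2-O(\cD^{3/4}).
\end{equation}
From now on, all indices range over $J$. The restricted matrix $A$ has rank at most $d$ and still satisfies~\eqref{eq:nec}.

\medskip\noindent\textbf{Step 2: Removing large entries.}
For $i\neq j$, let $H_{ij}$ be the point of the interval $I_i\cup I_j$ nearest to $A_{ij}$, and put
\[
H_{ii}:=A_{ii}-\sum_{j\neq i}\frac{c_j}{c_i}|A_{ij}-H_{ij}|,\qquad
\delta_{ij}:=\dist(H_{ij},I_i).
\]
The matrix with entries $c_ic_j(A-H)_{ij}$ is symmetric and diagonally dominant with nonnegative diagonal. Thus $A-H$ is positive semidefinite, and $H$ has at most $d$ positive eigenvalues. Since $\dist(A_{ij},I_i)=|A_{ij}-H_{ij}|+\delta_{ij}$, inequality~\eqref{eq:nec} implies
\begin{equation}\label{eq:H}
0<2(k_i-C-1)r_i<H_{ii},\qquad\sum_{j\neq i}\delta_{ij}\leq CH_{ii}.
\end{equation}

Define
\[
T:=\operatorname{diag}\big(\sqrt{D_i/H_{ii}}\big),\qquad
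\rho_i:=\frac{D_ir_i}{H_{ii}},\qquad\rho:=\sum_i\rho_i.
\]
Since $k_i\geq2(C+1)$, it follows from~\eqref{eq:H} that
\[
\rho_i\leq\frac{D_i}{2(k_i-C-1)}\leq\frac{D_i}{2k_i}+\frac{(C+1)D_i}{k_i^2}\leq\frac{D_i}{k_i}.
\]
Every $i\in J$ has $k_i>\kappa$, and so~\eqref{eq:id} yields
\begin{equation}\label{eq:rho}
\rho_i\leq\eta,\qquad\rho\leq2\kappa+4(C+1).
\end{equation}

\medskip\noindent\textbf{Step 3: Centering.}
The midpoint of $I_i$ is $\theta_ir_i$ for some $\theta_i\in[-1,1]$. For all $i$ and $j$, put
\[
K_{ij}:=\frac{r_ir_j}{r_i+r_j}=\int_0^\infty r_ie^{-tr_i}\,r_je^{-tr_j}\,dt,\qquad
L_{ij}:=(\theta_i+\theta_j)K_{ij}.
\]
The integral shows that $TKT$ is positive semidefinite, and its trace is $\rho/2$. With $\Theta:=\operatorname{diag}(\theta_i)$, we have $TLT=\Theta(TKT)+(TKT)\Theta$, and so the nuclear norm satisfies
\begin{equation}\label{eq:nuc}
\|TLT\|_*\leq\rho.
\end{equation}

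We claim that for $i\neq j$,
\begin{equation}\label{eq:entry}
(H_{ij}-L_{ij})^2\leq r_ir_j+6r_j\delta_{ij}+6r_i\delta_{ji}.
\end{equation}
By symmetry, we may assume $H_{ij}\in I_j$. Then $\delta_{ij}\leq|H_{ij}|\leq2r_j$, and
\[
|H_{ij}-L_{ij}|
=\frac{|r_j(H_{ij}-\theta_ir_i)+r_i(H_{ij}-\theta_jr_j)|}{r_i+r_j}
\leq2K_{ij}+\delta_{ij}.
\]
Squaring and using $2K_{ij}\leq\min\{\sqrt{r_ir_j},2r_j\}$ proves~\eqref{eq:entry}.

\medskip\noindent\textbf{Step 4: Counting positive eigenvalues.}
Put $Y:=T(H-L)T$. The function $\phi(t):=\min\{1,2t_+\}$ is $2$-Lipschitz, vanishes for $t\leq0$, and satisfies $2t-t^2\leq\phi(t)\leq1$. By Lidskii's theorem~\cite{Bhatia}, the $\ell^1$ distance between the ordered spectra of two symmetric matrices is at most the nuclear norm of their difference. With Step~2 and~\eqref{eq:nuc}, this gives
\begin{equation}\label{eq:count}
d\geq\tr\phi(THT)\geq\tr\phi(Y)-2\rho\geq2\tr Y-\|Y\|_F^2-2\rho.
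\end{equation}
On the diagonal, $Y_{ii}=D_i-\theta_i\rho_i$, and so
\[
2Y_{ii}-Y_{ii}^2\geq D_i(2-D_i)-2\rho_i-\rho_i^2.
\]
Off the diagonal, \eqref{eq:entry}, \eqref{eq:H} and~\eqref{eq:rho} give
\[
\sum_{i\neq j}Y_{ij}^2
\leq\sum_{i\neq j}\rho_i\rho_j+12\sum_i\frac{D_i}{H_{ii}}\sum_{j\neq i}\rho_j\delta_{ij}
\leq\sum_{i\neq j}\rho_i\rho_j+12C\eta\cD.
\]
Substituting into~\eqref{eq:count}, we obtain
\[
d\geq\sum_{i\in J}D_i(2-D_i)-\rho^2-4\rho-12C\cD^{3/4}.
\]
By~\eqref{eq:rho}, $\rho^2+4\rho\leq4\kappa^2+O(\sqrt\cD)$. The theorem now follows from~\eqref{eq:J}.\qed

\section{Proof of Theorem~\ref{thm:flat}}\label{sec:flat}

The construction has two stages. The first splits each inner product into a number of equal pieces proportional to its square. This produces a sparse Gram matrix whose nonzero entries have the desired relative sizes. The second packs many copies of that matrix and spreads each nonzero entry over a block of its own.

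We use three classical facts.
\begin{itemize}
\item[(F1)] By the prime number theorem for arithmetic progressions, the ratio of consecutive primes in a fixed reduced residue class tends to $1$.
\item[(F2)] Call $h$ a \emph{Hadamard order} if some $h\times h$ orthogonal matrix has all entries $\pm h^{-1/2}$, and call such a matrix \emph{flat}. Paley~\cite{Paley} showed that $q+1$ is a Hadamard order for every prime $q\equiv3\bmod4$. By (F1), the largest Hadamard order not exceeding $t$ is $(1+o(1))t$ as $t\to\infty$.
\item[(F3)] (Wilson~\cite{Wilson}.) Fix positive integers $g$ and $s$. Let $q\equiv1\bmod g$ be a sufficiently large prime, and let $\Gamma$ be the subgroup of index $g$ in $\bF_q^\times$. For any assignment of cosets $\Gamma_{ab}$ of $\Gamma$ to the pairs $1\leq a<b\leq s$, there are $\ell_1,\ldots,\ell_s\in\bF_q$ with $\ell_b-\ell_a\in\Gamma_{ab}$ for all $a<b$.
\end{itemize}

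\begin{lemma}\label{lem:weights}
Fix $N\geq2$ and numbers $y_{ij}=y_{ji}>0$ for distinct $i,j\in[N]$. As $R\to\infty$, there are orthogonal matrices $B_1,\ldots,B_N$ of a common size and integers $\nu_{ij}=(1+o(1))Ry_{ij}$ such that for $i\neq j$, each row of $B_i^\top B_j$ has exactly $\nu_{ij}$ nonzero entries, all of modulus $\nu_{ij}^{-1/2}$.
\end{lemma}

\begin{proof}
Put $\lambda:=R^{1/(2N-2)}$. We choose a Hadamard order $h_S$ for every $S\subseteq[N]$ of size one or two. First take $h_{\{i,j\}}\sim\lambda/\sqrt{y_{ij}}$, and then take $h_{\{i\}}\sim\lambda^N/\prod_{j\neq i}h_{\{i,j\}}$. All of these targets have order $\lambda$, so (F2) applies. By construction, $\prod_{S\ni i}h_S\sim\lambda^N$ for each $i$.

Let $F_S$ be a flat matrix of order $h_S$. Define $B_i$ as the tensor product over all $S$ whose factor at $S$ is $F_S$ if $i\in S$, and the identity of order $h_S$ otherwise. In $B_i^\top B_j$, the factor at $S$ is flat if $S$ contains exactly one of $i$ and $j$, and is the identity otherwise. Thus $B_i^\top B_j$ has the required form, with
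\[
\nu_{ij}=\frac{\prod_{S\ni i}h_S\cdot\prod_{S\ni j}h_S}{h_{\{i,j\}}^2}\sim\lambda^{2N-2}y_{ij}=Ry_{ij}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:sparse}
Under the hypotheses of Theorem~\ref{thm:flat}, there are $R>0$, positive integers $a$ and $g$ with $g<Ra$, and orthonormal systems $\cA_1,\ldots,\cA_N$ of $a$ vectors each in $\bR^{ma}$, with the following property. For $i\neq j$, at most $g$ pairs in $\cA_i\times\cA_j$ are nonorthogonal, and their inner products have modulus at most $\sigma_{ij}/\sqrt R$.
\end{prop}

\begin{proof}
By the law of large numbers, there are finitely many outcomes $(v_1^t,\ldots,v_N^t)$, $t\in[s]$, such that $\frac1s\sum_t\ip{v_i^t}{v_j^t}^2<\sigma_{ij}^2$ for all $i\neq j$. Put
\[
y_{ij}^t:=\ip{v_i^t}{v_j^t}^2/\sigma_{ij}^2+\zeta,
\]
where $\zeta>0$ is small enough that $\frac1s\sum_ty_{ij}^t<1$. Apply Lemma~\ref{lem:weights} for each $t$ with the same $R$, obtaining $B_i^t$ and $\nu_{ij}^t$. For sufficiently large $R$,
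\[
\frac{\ip{v_i^t}{v_j^t}^2}{\nu_{ij}^t}\leq\frac{\sigma_{ij}^2}{R},\qquad\sum_t\nu_{ij}^t<Rs.
\]
After tensoring with identity matrices, we may assume that all the $B_i^t$ have the same size $p$. Put $a:=sp$, and writing $e_1,e_2,\ldots$ for standard basis vectors, let
\[
\cA_i:=\{e_t\otimes v_i^t\otimes B_i^te_l:t\in[s],\ l\in[p]\}\subseteq\bR^s\otimes\bR^m\otimes\bR^p.
\]
Each $\cA_i$ is orthonormal. A nonzero inner product between $\cA_i$ and $\cA_j$ has modulus $|\ip{v_i^t}{v_j^t}|/(\nu_{ij}^t)^{1/2}$ for some $t$, and there are at most $p\sum_t\nu_{ij}^t<Ra$ of them. Take $g:=\max_{i\neq j}p\sum_t\nu_{ij}^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Fix the objects of Proposition~\ref{prop:sparse}, and regard the $\cA_i$ as disjoint sets. Let $q\equiv1\bmod g$ be a large prime, and let $\Gamma$ be the subgroup of index $g$ in $\bF_q^\times$. By (F3), we can give each $u\in\cA_1\sqcup\cdots\sqcup\cA_N$ a label $\ell(u)\in\bF_q$ so that the following holds for each $i<j$: as $(u,u')$ ranges over the nonorthogonal pairs in $\cA_i\times\cA_j$, the differences $\ell(u')-\ell(u)$ lie in distinct cosets of $\Gamma$.

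For each $(\gamma,\tau)\in\Gamma\times\bF_q$, take a copy of the whole configuration, placing different copies in orthogonal spaces. Give the copy of $u$ the \emph{color} $\gamma\ell(u)+\tau$. Let $\cA_{i,z}$ consist of the copies of members of $\cA_i$ that have color $z$. Then $\cA_{i,z}$ has exactly
\[
r:=a|\Gamma|=a(q-1)/g
\]
members, $\bigcup_z\cA_{i,z}$ is orthonormal, and the ambient dimension is $q|\Gamma|\cdot ma=mqr$.

For $i<j$ and any colors $z,z'$, at most one pair in $\cA_{i,z}\times\cA_{j,z'}$ is nonorthogonal. Indeed, such a pair comes from a nonorthogonal pair $(u,u')$ in a single copy $(\gamma,\tau)$, and
\[
z'-z=\gamma\big(\ell(u')-\ell(u)\big).
\]
The coset of $z'-z$ determines $(u,u')$, which in turn determines $\gamma$ and $\tau$.

Let $h$ be the largest Hadamard order not exceeding $r$. Keep $h$ vectors from each $\cA_{i,z}$, and replace them by the $h$ linear combinations given by a flat matrix. For each $i$, the resulting $qh$ vectors form an orthonormal system $\mathcal U_i$. When we expand an inner product between $\mathcal U_i$ and $\mathcal U_j$, at most one term is nonzero, so its modulus is at most $\sigma_{ij}/(h\sqrt R)$.

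It remains to choose $q$. As $q\to\infty$, (F2) gives $qh\sim qr\sim aq^2/g$. By (F1), as $M\to\infty$ we can choose $q$ with $qh\geq M$ and $qr\sim M$. The ambient dimension is then $(1+o(1))mM$. Moreover,
\[
\frac{h^2R}{M}\sim\frac{rR}{q}\longrightarrow\frac{Ra}{g}>1,
\]
so eventually $h\sqrt R\geq\sqrt M$. Keeping $M$ vectors from each $\mathcal U_i$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

In view of Theorem~\ref{thm:flat}, it suffices to find a random dictionary with the right second moments. We obtain one by whitening Gaussian vectors of unequal variances. The analysis is a standard leave-two-out computation.

\begin{prop}\label{prop:seed}
For every $\varepsilon\in(0,\frac12]$ there is $N_0\geq2$ such that the following holds for all $N\geq N_0$ and all $\Delta_1,\ldots,\Delta_N\in[\varepsilon,1-\varepsilon]$. Put $m:=\lceil\sum_i\Delta_i\rceil$ and $\Omega:=\sum_i\Delta_i(1-\Delta_i)$. Then there are random unit vectors $v_1,\ldots,v_N$ in $\bR^m$ with
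\[
\bE\ip{v_i}{v_j}^2<(1+\varepsilon)\frac{(1-\Delta_i)(1-\Delta_j)}{\Omega}\qquad\forall\,i\neq j.
\]
\end{prop}

\begin{proof}
All estimates are for $N\to\infty$, with constants and rates depending only on $\varepsilon$. Put $t_i:=\Delta_i/(1-\Delta_i)$ and $\omega_i:=\Delta_i(1-\Delta_i)$. Let $g_1,\ldots,g_N$ be independent standard Gaussian vectors in $\bR^m$, and define
\[
f_i:=\sqrt{t_i}\,g_i,\qquad S:=\sum_if_if_i^\top,\qquad
P_{ij}:=f_i^\top S^{-1}f_j,\qquad v_i:=\frac{S^{-1/2}f_i}{\sqrt{P_{ii}}}.
\]
Almost surely, $P$ is an orthogonal projection of rank $m$, and $\ip{v_i}{v_j}^2=P_{ij}^2/(P_{ii}P_{jj})$. For $i\neq j$, the matrix $S_{(ij)}:=S-f_if_i^\top-f_jf_j^\top$ is independent of $g_i$ and $g_j$.

The singular values of an $m\times N'$ standard Gaussian matrix with $m\leq N'$ lie within $\sqrt m+t$ of $\sqrt{N'}$ with probability at least $1-2e^{-t^2/2}$~\cite{DS}. Since $\varepsilon N\leq m\leq(1-\varepsilon)N+1$, there is a constant $A$ such that each of $S$ and the $S_{(ij)}$ has its spectrum in $[N/A,AN]$, except with exponentially small probability. Let $\cE_{ij}$ be this event for $S_{(ij)}$. On $\cE_{ij}$, the inverse of $S_{(ij)}$ has Frobenius norm $O(N^{-1/2})$ and operator norm $O(N^{-1})$. Conditionally on such an $S_{(ij)}$, the Hanson--Wright inequality~\cite{RV} therefore gives
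\begin{equation}\label{eq:hw}
\big|g_a^\top S_{(ij)}^{-1}g_b-\one_{\{a=b\}}\tr S_{(ij)}^{-1}\big|\leq N^{-1/4}\qquad\forall\,a,b\in\{i,j\},
\end{equation}
except with probability exponentially small in $\sqrt N$. Let $\cE$ be the event that all of the spectral bounds and all instances of~\eqref{eq:hw} hold. Then $\bP(\cE^c)=O(N^{-10})$. On $\cE$, eigenvalue interlacing gives
\begin{equation}\label{eq:interlace}
\tr S_{(ij)}^{-1}=\tr S^{-1}+O(N^{-1}),\qquad\tr S_{(ij)}^{-2}=\tr S^{-2}+O(N^{-2}).
\end{equation}

Let $X$ be the $2\times2$ matrix with entries $f_a^\top S_{(ij)}^{-1}f_b$ for $a,b\in\{i,j\}$. By the Woodbury identity, the corresponding principal submatrix of $P$ is $I-(I+X)^{-1}$. Write $\tau:=\tr S^{-1}$ and $\xi_{ij}:=g_i^\top S_{(ij)}^{-1}g_j$. On $\cE$, the number $\tau$ lies between two positive constants, and \eqref{eq:hw} and~\eqref{eq:interlace} give
\[
P_{ii}=\frac{t_i\tau}{1+t_i\tau}+o(1),\qquad
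P_{ij}=\frac{\sqrt{t_it_j}\,\xi_{ij}}{(1+t_i\tau)(1+t_j\tau)+o(1)}.
\]
The function $\tau\mapsto\frac1N\sum_it_i\tau/(1+t_i\tau)$ has derivative bounded away from zero on bounded intervals, and it equals $\frac1N\sum_i\Delta_i$ at $\tau=1$. Hence $\tr P=m$ forces $\tau=1+o(1)$. It follows that on $\cE$,
\begin{equation}\label{eq:P}
P_{ii}=\Delta_i+o(1),\qquad P_{ij}^2=(1+o(1))\,\omega_i\omega_j\xi_{ij}^2.
\end{equation}

Conditionally on $S_{(ij)}$, the variable $\xi_{ij}$ has second moment $\tr S_{(ij)}^{-2}$ and fourth moment at most $9(\tr S_{(ij)}^{-2})^2$. In particular, $\bE[\xi_{ij}^2\one_{\cE_{ij}}]=\bE[\tr S_{(ij)}^{-2}\one_{\cE_{ij}}]$, and by Cauchy--Schwarz, replacing $\cE_{ij}$ with $\cE$ changes each side by $O(N^{-2})$. The number $\beta:=\bE[\tr S^{-2}\one_\cE]$ has order $1/N$, so \eqref{eq:interlace} and~\eqref{eq:P} yield
\[
\bE[P_{ij}^2\one_\cE]=(1+o(1))\,\omega_i\omega_j\beta.
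\]
To find $\beta$, use the identity $\sum_{i\neq j}P_{ij}^2=\sum_iP_{ii}(1-P_{ii})$, which holds for every orthogonal projection. Taking expectations on $\cE$ gives $\Omega^2\beta=(1+o(1))\Omega$. Therefore
\[
\bE\ip{v_i}{v_j}^2\leq(1+o(1))\frac{\omega_i\omega_j}{\Delta_i\Delta_j\Omega}+\bP(\cE^c)
=(1+o(1))\frac{(1-\Delta_i)(1-\Delta_j)}{\Omega}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\cD\leq n$, it suffices to obtain dimension at most $(1+\varepsilon)(\cD+7\varepsilon n)$ when $1/\varepsilon$ is an even integer. Take $N_0$ from Proposition~\ref{prop:seed}, and put
\[
M:=\big\lfloor n\min\{\varepsilon^2,\varepsilon/N_0\}\big\rfloor.
\]
Let $D_i'$ be the least multiple of $\varepsilon$ strictly greater than $D_i$, so that $\varepsilon\leq D_i'\leq1$. Each feature with $D_i'=1$ receives its own coordinate, orthogonal to all other vectors.

Divide the remaining features into groups of size $M$ on which $D_i'$ is constant, completing at most one group for each value with dummy features. Then add $\lceil8\varepsilon n/M\rceil$ groups of dummy features with value $1/2$. Let $\Delta_1,\ldots,\Delta_N$ be the values of all the groups. We have $N\geq N_0$, and for large $n$, the number $N$ is bounded in terms of $\varepsilon$. Thus only finitely many lists $(\Delta_1,\ldots,\Delta_N)$ can occur.

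Let $m$ and $\Omega$ be as in Proposition~\ref{prop:seed}. The function $t(1-t)$ is $1$-Lipschitz on $[0,1]$ and vanishes at $1$. Counting the true features and the added groups, and using~\eqref{eq:id}, we find
\begin{equation}\label{eq:Omega}
M\Omega\geq\sum_{i=1}^nD_i'(1-D_i')+2\varepsilon n\geq4\kappa^2+\varepsilon n\geq(1+\varepsilon)4\kappa^2.
\end{equation}

Apply Theorem~\ref{thm:flat} to the random vectors of Proposition~\ref{prop:seed}. Because there are only finitely many lists, $M$ is large enough as soon as $n$ exceeds a bound depending only on $\varepsilon$. Assign each orthonormal system to the members of the corresponding group, and discard the dummies. Features in the same group receive orthogonal vectors. For features $i$ and $j$ in different groups, \eqref{eq:Omega} and~\eqref{eq:id} give
\[
\ip{u_i}{u_j}^2\leq(1+\varepsilon)\frac{(1-D_i')(1-D_j')}{M\Omega}
\leq\frac{(1-D_i)(1-D_j)}{4\kappa^2}\leq\frac1{4k_ik_j}.
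\]
This is~\eqref{eq:target}.

Finally, let $n_1$ be the number of features with their own coordinate. The true features, the padding, the added groups, and the ceiling in the definition of $m$ contribute the four terms in
\[
n_1+mM\leq(\cD+\varepsilon n)+\frac M\varepsilon+(4\varepsilon n+M)+M\leq\cD+7\varepsilon n.
\]
The total dimension is at most $n_1+(1+\varepsilon)mM\leq(1+\varepsilon)(\cD+7\varepsilon n)$, as required. The bound on $d^*$ follows from Lemma~\ref{lem:suff}.
\end{proof}

\end{document}
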